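# Exponential ill-conditioning of local many-body operators with extensive non-normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost bounds of several quantum algorithms for non-Hermitian eigenvalues grow polynomially with the condition number $K$ of the eigenbasis. Their many-body applications therefore need $K=\mathrm{poly}(n)$ on $n$ sites. We ask when locality allows this. For every $k$-local operator $A$ with interaction strength at most $g$ per site, we prove $\log K\ge\|[A^\dagger,A]\|/(3J^2)$, where $J=32k^2g$. The bound is optimal up to a factor depending on $k$. Hence a translation-invariant, finite-range operator on a periodic lattice is either normal for all large $n$ or has $K\ge e^{\Omega(n)}$. In the second case, all but an arbitrarily small fixed fraction of its eigenvalues have individual condition numbers at least $e^{\Omega(\sqrt n)}$. For diagonalizable local operators we also replace the factor $K$ in the Bauer–Fike inequality by an additive error $O(J\log 2K)$. Line and point gaps then equal gaps of Hermitian operators up to that error. We apply these results to Liouvillians, $PT$-symmetric Hamiltonians and Markov processes.

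---

Non-Hermitian operators govern dissipative relaxation, $PT$-symmetry breaking and irreversible stochastic dynamics [1]. Their many-body spectra are hard to compute, and quantum algorithms have been proposed for the task. Zhang, Zhang, He and Yuan [2] locate the eigenvalue nearest to a line or a point by testing whether $A-\mu$ has a small singular value. Related eigensolvers appear in [3–5]. These algorithms have cost bounds polynomial in the condition number $K$ of the eigenbasis. A recent projection method pays instead for the norm of one spectral projector [6].

An exponential speedup from these bounds requires polynomial conditioning, which is known to fail in particular models. Examples include chains with a skin effect [7] and several dissipative or interacting many-body systems [8–11]. The general results we know of do not decide how common the failure is. Classical matrix inequalities, such as Smith's [12], compare $[A^\dagger,A]$ with $A^2$ and make no use of locality. In semiclassical analysis a nonzero commutator produces very accurate approximate eigenvectors [13–15], but that theory treats a fixed number of degrees of freedom.

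Here we show that, for local operators, the commutator $[A^\dagger,A]$ bounds the *logarithm* of $K$ from below. No skin effect, boundary or exceptional point is needed. The proof combines a product-formula estimate with the maximum principle, and it also controls the condition numbers of individual eigenvalues. We then study the regime in which $K$ is moderate, and show that the spectrum there follows that of Hermitian operators up to a logarithmic error.

***Conditioning problem.*** Consider $n$ sites of finite dimension, with total dimension $N$ and normalized trace $\tau=\mathrm{Tr}/N$. An operator is *$q$-local* if it is a sum of terms that each act on at most $q$ sites. We call $A$ *$(k,g)$-local* if

$$A=\sum_S a_S,\qquad 1\le|S|\le k,\qquad \max_x\sum_{S\ni x}\|a_S\|\le g,$$

where $a_S$ acts on the sites in $S$. No geometry is assumed, so long-range couplings are allowed. Throughout,

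$$J=32k^2g,\qquad Q=A^\dagger A-AA^\dagger .$$

We write $\mathrm{Re}\,A=(A+A^\dagger)/2$ and $\mathrm{Im}\,A=(A-A^\dagger)/2i$.

The condition number $K$ is the infimum of $\|P\|\|P^{-1}\|$ over diagonalizations $A=P\Lambda P^{-1}$, with $K=\infty$ for defective $A$. Left and right eigenvectors with $\langle u_i|v_j\rangle=\delta_{ij}$ form a *biorthonormal family*. Their condition numbers are $\kappa_j=\|u_j\|\|v_j\|$, and $\kappa_j^2$ is the Petermann factor.

In Ref. [2], $K$ enters through the Bauer–Fike inequality [16],

$$\sigma_{\min}(A-\mu)\le \mathrm{dist}(\mu,\mathrm{spec}\,A)\le K\,\sigma_{\min}(A-\mu).\tag{1}$$

Given a suitable initial state, the fuzzy quantum eigenvalue detector (FQED) of that work distinguishes $\sigma_{\min}\le\varepsilon_{\rm th}$ from $\sigma_{\min}>2\varepsilon_{\rm th}$. A positive answer certifies an eigenvalue within distance $2K\varepsilon_{\rm th}$. This leads to our question.

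**Problem 1.** *Which $(k,g)$-local operators can have $K=\mathrm{poly}(n)$? For those that do, how far can the spectrum depart from that of a Hermitian problem?*

We use some standard matrix analysis [17]. Let $\|\cdot\|_\Phi$ denote any unitarily invariant norm, let $|M|=(M^\dagger M)^{1/2}$, and order singular values decreasingly. The function

$$L_\ell(M)=\sum_{j\le\ell}\log\sigma_j(M)=\log\|\wedge^\ell M\|$$

is subadditive under products, and it is subharmonic along holomorphic families of matrices. If the spectrum of one Hermitian matrix is majorized by that of another, the first is smaller in every norm $\|\cdot\|_\Phi$.

***Commutator bound on the condition number.*** Locality is used through one inequality.

**Lemma 1.** *Let $H$ be Hermitian and $(k,g)$-local, and let $O$ be $q$-local. Then $\|[H,O]\|_\Phi\le 2kgq\,\|O\|_\Phi$.*

For the operator norm this is due to Kuwahara [18], up to the constant. The End Matter proves it for all unitarily invariant norms.

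Next consider $e^{\bar zA^\dagger}e^{-zA}$, the product in Rosenblum's proof of the Fuglede–Putnam theorem [19]. It is unitary when $A$ is normal. For local $A$, its departure from unitarity is described by $Q$, with an error measured against $Q$ itself. This is a commutator estimate of the kind used for product formulas [20].

**Lemma 2.** *Let $A$ be $(k,g)$-local and $|z|=r\le1/J$. Then*

$$E(z)=e^{r^2Q/2}\,e^{\bar zA^\dagger}e^{-zA}\quad\text{satisfies}\quad\big\|\log|E(z)|\big\|_\Phi\le\frac{Jr^3}{6}\|Q\|_\Phi .$$

The proof is in the End Matter. We can now state the main result.

**Theorem 1.** *Let $A=P\Lambda P^{-1}$ be $(k,g)$-local, with $\Lambda$ diagonal. For every unitarily invariant norm,*

$$\|Q\|_\Phi\le 6J^2\,\big\|\log|P|\big\|_\Phi.\tag{2}$$

*In particular, with $\kappa_j$ defined by the columns of $P$ and the rows of $P^{-1}$,*

$$K\ge\exp\frac{\|Q\|}{3J^2},\qquad \frac1N\sum_{j=1}^N\kappa_j\ge\tau\Big(\cosh\frac{Q}{3J^2}\Big).\tag{3}$$

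*Proof.* Put $r=1/J$ and $D=r^2Q/2$. The matrix function

$$F(w)=e^{D}e^{wA^\dagger}Pe^{-w\bar\Lambda}$$

is entire, and $F(0)=e^DP$. Since $P=e^{-zA}Pe^{z\Lambda}$, on the circle $|z|=r$ we have

$$F(\bar z)=E(z)\,P\,e^{z\Lambda-\bar z\bar\Lambda}.\tag{4}$$

The last factor is unitary. Write $\langle\cdot\rangle$ for the average over the circle. Subharmonicity gives $L_\ell(e^DP)\le\langle L_\ell(E)\rangle+L_\ell(P)$, and therefore

$$L_\ell(e^D)\le\langle L_\ell(E)\rangle+L_\ell(P)+L_\ell(P^{-1}).$$

For $\ell=N$ both sides vanish, because $\mathrm{Tr}\,D=0$ and $|\det E|=1$. The spectrum of $D$ is thus majorized by the vector $\langle\log\sigma(E)\rangle+\log\sigma(P)+\log\sigma(P^{-1})$. Lemma 2 now gives

$$\|D\|_\Phi\le\tfrac13\|D\|_\Phi+2\big\|\log|P|\big\|_\Phi,$$

which is Eq. (2).

For the first bound in Eq. (3), rescale $P$ so that $\|P\|=\|P^{-1}\|$ and take the operator norm. For the second, rescale the columns so that $\|u_j\|=\|v_j\|$. Then

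$$\sum_j\kappa_j=\|P\|_F^2=\|P^{-1}\|_F^2=\mathrm{Tr}\cosh(2\log|P|).$$

By Eq. (2) for the Ky Fan norms, the singular values of $Q/(3J^2)$ are weakly majorized by those of $2\log|P|$. The bound follows because $\cosh$ is convex and increasing on $[0,\infty)$. ∎

For fixed $k$ and $g$, polynomial $K$ therefore forces $\|Q\|=O(\log n)$, although $\|Q\|$ can be of order $n$.

Jordan blocks do not avoid the bound. Suppose the rescaled matrix $A/\alpha$ has a Jordan basis $P$ with condition number $K_{\rm J}$ and blocks of size at most $m$. Then

$$K_{\rm J}\,(1+\alpha/J)^{m-1}\ge e^{\|Q\|/(3J^2)}.\tag{5}$$

To see this, write $A=P(\Lambda+\alpha\mathcal N)P^{-1}$ with $\mathcal N$ the nilpotent part. Equation (4) gains a factor $e^{z\alpha\mathcal N}$, whose norm is at most $(1+\alpha/J)^{m-1}$. The case $\ell=1$ of the proof gives

$$\lambda_{\max}(D)\le\tfrac13\|D\|+\log\big[K_{\rm J}(1+\alpha/J)^{m-1}\big].$$

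The same argument for $A^\dagger$ bounds $-\lambda_{\min}(D)$, and Eq. (5) follows. The cost bound in Ref. [2] for defective matrices contains the factor $K_{\rm J}^3\varepsilon^{1-3m}$. This exceeds the left side of Eq. (5) whenever the rescaled accuracy satisfies $\varepsilon\le\min\{J/\alpha,1/2\}$.

***Individual eigenvalues and a lattice dichotomy.*** A large $K$ might be caused by a few eigenvalues only. The next result bounds any collection of them.

**Theorem 2.** *Let $A$ be $(k,g)$-local with $Q\ne0$, not necessarily diagonalizable. Let $q_-$ and $q_+$ be the means of the $\ell$ smallest and the $\ell$ largest singular values of $Q$. Every biorthonormal family with $\ell$ members satisfies*

$$\frac1\ell\sum_{j=1}^{\ell}\log\kappa_j\ge\frac{q_-^3}{6J^2q_+^2}-\log2 .$$

The reason is that right eigenvectors concentrate where $Q$ is negative, while left eigenvectors concentrate where it is positive. The proof is in the End Matter.

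Call a sequence of operators *short-range* if $k$, $g$, the site dimension and the number of terms touching any site are bounded independently of $n$. Call it *extensively non-normal* if $\tau(Q^2)\ge\delta n$ for a fixed $\delta>0$.

**Corollary 1.** *For a short-range, extensively non-normal sequence, the following hold for all large $n$.*

*(i) $\|Q\|=\Omega(n)$ and $K\ge e^{\Omega(n)}$. In any eigenbasis, the mean of the $\kappa_j$ is also at least $e^{\Omega(n)}$.*

*(ii) For each fixed $f\in(0,1)$ there is $c_f>0$ such that any biorthonormal family has fewer than $fN$ members with $\kappa_j\le e^{c_f\sqrt n}$.*

*Moreover, the sum of the translates of a fixed finite-range term on $(\mathbb Z/L\mathbb Z)^d$ is either normal for all large $L$ or extensively non-normal.*

Part (ii) also bounds the number of non-defective eigenvalues, counted with multiplicity, whose spectral projector $\Pi$ has norm at most $e^{c_f\sqrt n}$. For this, take orthonormal $v_j$ in each eigenspace and put $u_j=\Pi^\dagger v_j$.

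In the normal branch of the dichotomy, $\mathrm{Re}\,A$ and $\mathrm{Im}\,A$ commute, so Hermitian phase estimation applies to them jointly. In the other branch the promise $K=\mathrm{poly}(n)$ fails.

Both exponents, $n$ and $\sqrt n$, are attained. For $0<\eta\le1/2$, consider the qubit operator

$$A=\sum_x(Z_x+i\eta X_x)=\sqrt{1-\eta^2}\;P\Big(\sum_xZ_x\Big)P^{-1},\qquad P=e^{b\sum_xY_x},\tag{6}$$

where $\tanh2b=\eta$. Here $Q=-4\eta\sum_xY_x$, so $\log P$ is proportional to $Q$ with a ratio bounded above and below. Thus Eq. (2) is tight up to a constant in every norm.

Now choose orthonormal eigenvectors $|e_j\rangle$ of $\sum_xZ_x$ with definite total spin $S_j$. The pairs $v_j=P|e_j\rangle$ and $u_j=P^{-1}|e_j\rangle$ have $\kappa_j\le e^{4bS_j}$. The mean of $S_j(S_j+1)$ is $3n/4$, so at least half of them have $\kappa_j\le e^{O(\sqrt n)}$.

***What the detector sees.*** We turn to the second part of Problem 1. For local operators, the dependence of Eq. (1) on $K$ can be made additive and logarithmic.

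**Theorem 3.** *Let $A$ be $(k,g)$-local and diagonalizable.*

*(i) For every $\mu\in\mathbb C$,*

$$\mathrm{dist}(\mu,\mathrm{spec}\,A)\le\sigma_{\min}(A-\mu)+6J\log(2K).$$

*(ii) List the eigenvalues $\lambda_j$ of $A$ by decreasing real part, and the eigenvalues $h_j$ of $\mathrm{Re}\,A$ in decreasing order. Then $|\mathrm{Re}\,\lambda_j-h_j|\le2J\log K$ for every $j$.*

Part (ii) applies to $e^{i\theta}A$ for every $\theta$. Every line gap therefore equals a gap of a local Hermitian operator up to $2J\log K$. Part (i) compares each point gap in the same way with the lowest eigenvalue of $|A-\mu|$. For fixed $k,g$ and polynomial $K$, both errors are $O(\log n)$.

Part (i) also improves the FQED. For any threshold $\varepsilon_{\rm th}\ge3J\log(2K)$, a positive answer certifies an eigenvalue within $4\varepsilon_{\rm th}$. At this resolution the detector works as if $K$ were $2$. For example, $K=e^{\sqrt n}$ causes no overhead at resolutions above a constant multiple of $J\sqrt n$.

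The logarithm cannot be improved. The example in Eq. (6) has a real spectrum and $\log K=O(\eta n)$. Yet $\|\mathrm{Im}\,A\|=\eta n$, and the test vector $|+\rangle^{\otimes n}$ gives $\sigma_{\min}(A-i\eta n)\le\sqrt n$.

One might still hope that a large $K$ only reflects a pessimistic analysis. The next theorem gives a setting in which the singular-value test itself fails.

**Theorem 4.** *Let $A$ be $(k,g)$-local, possibly defective, with spectrum in $\mathrm{Re}\,\lambda\le0$. Suppose that $h=\lambda_{\max}(\mathrm{Re}\,A)>0$, and put $t=\min\{1/J,\;3h/(4\|Q\|)\}$. Then some $\mu$ with $\mathrm{Re}\,\mu=h/2$ satisfies*

$$\sigma_{\min}(A-\mu)\le3\|A\|\,e^{-th/4}.$$

We always have $\|Q\|\le4kg^2n$. So if $k,g$ are fixed and $h=\Omega(n)$, the test is passed at an exponentially small threshold, at an extensive distance from the spectrum.

Equivalently, a perturbation of norm $\sigma_{\min}(A-\mu)$ makes $\mu$ an eigenvalue. With normalization $4\|A\|$, the standard unitary dilations of $A$ and of the perturbed matrix differ by $O(e^{-th/4})$. Consider any bounded-error algorithm that decides, for arbitrary block-encoded matrices, whether the spectrum lies in $\mathrm{Re}\,\lambda\le0$ or reaches $\mathrm{Re}\,\lambda\ge h/2$. By the hybrid argument [21], it needs $\Omega(e^{th/4})$ queries on this encoding of $A$.

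***Applications.*** We examine the three settings proposed in Ref. [2], with $k$ and $g$ fixed.

First, consider a Lindbladian on qubits with any local Hamiltonian and amplitude damping at rate $\eta$ on every site. In the Hilbert–Schmidt inner product, the Hamiltonian part is anti-Hermitian. On the span of $I$ and $Z$, the Hermitian part of the one-site dissipator has eigenvalues $\eta(-1\pm\sqrt2)/2$. On $X$ and $Y$ it equals $-\eta/2$. Hence $h=(\sqrt2-1)\eta n/2$, whatever the Hamiltonian. Theorem 3 gives $K\ge e^{h/(2J)}$. For fixed $\eta$, Theorem 4 shows that the singular-value test reports modes growing at a rate of order $n$, although no eigenvalue has positive real part.

Second, suppose that a local non-Hermitian Hamiltonian has a real spectrum, as in a $PT$-unbroken phase. Apply Theorems 3 and 4 to $\pm iA$, choosing the sign so that $h=\|\mathrm{Im}\,A\|$. Lemma 1 gives $\|Q\|=2\|[\mathrm{Re}\,A,\mathrm{Im}\,A]\|\le Jh/8$, so $t=1/J$. Therefore

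$$K\ge e^{\|\mathrm{Im}\,A\|/(2J)},$$

and a perturbation of norm at most $3\|A\|e^{-h/(4J)}$ creates an eigenvalue with $|\mathrm{Im}\,\lambda|=h/2$. Every unbroken phase with extensive gain and loss is thus exponentially close to a matrix whose spectrum is far from real.

Third, consider the asymmetric exclusion process on a ring, with hopping rates $p\ne p'$. Its generator has

$$\mathrm{Re}\,A=\frac{p+p'}4\sum_x(X_xX_{x+1}+Y_xY_{x+1}+Z_xZ_{x+1}-I),$$

and $\mathrm{Im}\,A$ is proportional to $(p-p')\sum_x(X_xY_{x+1}-Y_xX_{x+1})$. The string $Z_{x-1}X_xX_{x+1}$ appears in their commutator with a nonzero coefficient, so Corollary 1 applies. This process has no boundary, and the uniform distribution is stationary. It is nevertheless exponentially ill-conditioned.

***Discussions.*** For local operators with fixed $k$ and $g$, a polynomial condition number confines the self-commutator to norm $O(\log n)$. It also ties every line and point gap to a Hermitian one within $O(\log n)$. Symmetry does not remove this constraint. If an orthogonal projector commutes with every term $a_S$, the proofs of Theorems 1–4 apply on its range, with $Q$ restricted there.

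The results have the following limits.

(i) The algorithms of Refs. [2–5] remain correct under their promises. Our bounds leave room for very weak non-Hermiticity, a few impurities, few-particle sectors and nonlocal matrices. They also leave room for a known similarity transformation that makes $A$ normal.

(ii) A small $Q$ is necessary but not sufficient for a small $K$. In the open Hatano–Nelson chain, $Q$ is supported at the two ends and $K$ is still exponentially large [7].

(iii) Theorem 2 does not exclude that one prescribed eigenvalue is well conditioned.

(iv) The perturbations in Theorem 4 need not be local. The query bound therefore does not cover algorithms that exploit a promise of locality. Whether such algorithms can avoid $K$ at fine resolution remains open.

(v) The constants are not optimized, and the bounds are meant for large $n$.

## End Matter

***Proof of Lemma 1.*** Write $H=\sum_Sh_S$ with nonzero Hermitian terms, taking Hermitian parts if necessary. Give each term an independent exponential clock of rate $\|h_S\|$. Keep a term if its clock rings first among all terms whose supports meet its own. The kept supports are disjoint, and a term is kept with probability

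$$p_S=\frac{\|h_S\|}{\sum_{T\cap S\ne\emptyset}\|h_T\|}\ge\frac{\|h_S\|}{kg}.$$

Thus $H$ is the expectation of $H_\omega=\sum_{S\text{ kept}}h_S/p_S$. The terms of $H_\omega$ commute and have norm at most $kg$.

Each term of $O$ meets at most $q$ kept terms. Hence $O(t)=e^{itH_\omega}Oe^{-itH_\omega}$ is a finite sum of exponentials with frequencies in $[-2kgq,2kgq]$. Also $\|O(t)\|_\Phi=\|O\|_\Phi$ for all real $t$.

Bernstein's inequality [22] states that a scalar exponential sum $\varphi$ with frequencies in $[-\Omega,\Omega]$ satisfies $|\varphi'(0)|\le\Omega\sup_t|\varphi(t)|$. Applying it to linear functionals of $O(t)$ gives $\|[H_\omega,O]\|_\Phi\le2kgq\|O\|_\Phi$. Averaging over $\omega$ finishes the proof. ∎

***Proof of Lemma 2.*** Both $\mathrm{Re}\,A$ and $\mathrm{Im}\,A$ are $(k,g)$-local. The expansion $Q=\sum_{S\cap T\ne\emptyset}[a_S^\dagger,a_T]$ shows that $Q$ is $(2k,4kg^2)$-local. For $q$-local $O$, Lemma 1 therefore gives

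$$\|[A,O]\|_\Phi\le4kgq\|O\|_\Phi,\qquad\|[Q,O]\|_\Phi\le16k^2g^2q\|O\|_\Phi .$$

The first bound also holds for $A^\dagger$.

Put $M=\bar zA^\dagger$, $D=r^2Q/2=[M,M^\dagger]/2$, $\xi=Jr/4$ and $\zeta=\xi^2/4$. After $j$ commutators with $M$ or $D$, the operator obtained from $D$ is $2k(j+1)$-local. One more commutator then costs a factor $(j+1)\xi$ or $(j+1)\zeta$, respectively. So

$$\|\mathrm{ad}_D^{\,b}\,\mathrm{ad}_M^{\,a}D\|_\Phi\le(a+b)!\,\xi^a\zeta^b\|D\|_\Phi.\tag{7}$$

The same holds with $M$ replaced by $M-M^\dagger$, which is $i$ times a Hermitian $(k,2rg)$-local operator. Summing the case $b=0$, and arguing in the same way for $H=\mathrm{Re}\,A$, we also obtain

$$\|e^{w\,\mathrm{ad}_A}Q\|\le\tfrac43\|Q\|,\qquad\|e^{w\,\mathrm{ad}_H}Q\|\le\tfrac43\|Q\|\qquad(|w|\le1/J).\tag{8}$$

Let $E_t=e^{t^2D}e^{tM}e^{-tM^\dagger}$, so that $E_0=I$ and $E_1=E(z)$. Differentiation gives $\dot E_t=G_tE_t$, where

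$$G_t=2tD+e^{t^2\mathrm{ad}_D}\big(M-e^{t\,\mathrm{ad}_M}M^\dagger\big)=M-M^\dagger+R_t,$$

$$R_t=-\int_0^{t^2}e^{s\,\mathrm{ad}_D}[M-M^\dagger,D]\,ds-2\int_0^te^{t^2\mathrm{ad}_D}\big(e^{s\,\mathrm{ad}_M}-1\big)D\,ds .$$

Let $0\le t\le1$. By Eq. (7), the first integrand has norm at most $\xi(1-s\zeta)^{-2}\|D\|_\Phi$. The second has norm at most

$$\Big(\frac1{1-s\xi-t^2\zeta}-\frac1{1-t^2\zeta}\Big)\|D\|_\Phi\le\frac{s\xi\,\|D\|_\Phi}{(1-\xi-\zeta)^2}.$$

Since $\xi\le1/4$, we have $(1-\xi-\zeta)^2>1/2$. Hence $\|R_t\|_\Phi\le4\xi t^2\|D\|_\Phi$.

On the $\ell$-th exterior power, the Hermitian part of the generator has top eigenvalue equal to the sum of the $\ell$ largest eigenvalues of $\mathrm{Re}\,G_t$. So $L_\ell(E_1)$ is at most the time integral of this sum, with equality for $\ell=N$ by Liouville's formula. By majorization,

$$\big\|\log|E_1|\big\|_\Phi\le\int_0^1\|\mathrm{Re}\,G_t\|_\Phi\,dt.\tag{9}$$

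As $M-M^\dagger$ is anti-Hermitian, $\mathrm{Re}\,G_t=\mathrm{Re}\,R_t$. The right side of Eq. (9) is therefore at most $\frac43\xi\|D\|_\Phi=\frac16Jr^3\|Q\|_\Phi$. ∎

***Proof of Theorem 2.*** Let $U$ and $V$ be the $N\times\ell$ matrices whose columns are the normalized left and right eigenvectors. Then $AV=V\Lambda$ with $\Lambda$ diagonal, and $|\det U^\dagger V|=\prod_j\kappa_j^{-1}$. Fix $r\le1/J$, and put $D=r^2Q/2$ and $M_\pm=(I+e^{\pm2D})^{1/2}$.

Consider the entire function

$$F(w)=\begin{pmatrix}V\\ e^De^{wA^\dagger}Ve^{-w\bar\Lambda}\end{pmatrix}.$$

It satisfies $L_\ell(F(0))=L_\ell(M_+V)$. On the circle $|z|=r$,

$$F(\bar z)=\begin{pmatrix}I&0\\0&E(z)\end{pmatrix}\begin{pmatrix}V\\ Ve^{z\Lambda-\bar z\bar\Lambda}\end{pmatrix}.$$

The columns of the last factor have norm $\sqrt2$, so its $L_\ell$ is at most $\frac\ell2\log2$ by Hadamard's inequality. Lemma 2, applied to the Ky Fan $\ell$-norm, gives $L_\ell(I\oplus E(z))\le\ell Jr^3q_+/6$. By subharmonicity,

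$$L_\ell(M_+V)\le\frac\ell2\log2+\frac{\ell Jr^3q_+}6 .$$

Replacing $A$ by $A^\dagger$ reverses the sign of $Q$ and gives the same bound for $L_\ell(M_-U)$.

Finally, $M_-M_+=2\cosh D$, so

$$U^\dagger V=(M_-U)^\dagger(2\cosh D)^{-1}(M_+V).$$

Since $2\cosh x\ge e^{|x|}$, the middle factor has $L_\ell\le-\ell r^2q_-/2$. Subadditivity yields

$$\frac1\ell\sum_j\log\kappa_j\ge\frac{r^2q_-}2-\frac{Jr^3q_+}3-\log2 .$$

Choose $r=q_-/(Jq_+)$. ∎

***Proof of Corollary 1.*** On each site choose a $\tau$-orthonormal basis of Hermitian matrices that contains $I$, and call tensor products of basis elements strings. Expand $Q=\sum_Wc_WW$. The identity does not occur, since $Q$ is traceless. The strings that occur have bounded support, norm and coefficient, and each site meets boundedly many of them.

(i) Because $\sum_Wc_W^2\ge\delta n$, there are $\Omega(n)$ strings with $|c_W|\ge c_0$, for some constant $c_0>0$. Greedily select $n'=\Omega(n)$ of them, $W_1,\dots,W_{n'}$, so that no string of $Q$ meets two of them. For a small constant $\theta>0$,

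$$\rho=\frac1N\prod_{j=1}^{n'}\big(I+\theta\,\mathrm{sgn}(c_{W_j})W_j\big)$$

is a state with $\mathrm{Tr}(\rho Q)\ge\theta c_0n'$. Its relative entropy with respect to $I/N$ is at most $\log\tau((N\rho)^2)\le n'\theta^2$. With $\beta=1/(3J^2)$, the Gibbs variational principle gives

$$\log\tau(e^{\beta Q})\ge n'(\beta c_0\theta-\theta^2)=\Omega(n),$$

provided $\theta<\beta c_0$. In particular $\|Q\|=\Omega(n)$, and Eq. (3) gives the remaining claims.

(ii) We use the central limit theorem for local observables [23], whose proof here is short. Expand $\tau(Q^p)$ into $p$-tuples of strings, and group each tuple into clusters connected by overlapping supports. The trace factorizes over clusters and vanishes if a cluster is a single string. There are $O(n^c)$ tuples with $c$ clusters, so only pairings contribute at order $n^{p/2}$. The moments of $Q/\nu$, with $\nu=\tau(Q^2)^{1/2}$, therefore converge to those of a standard Gaussian.

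For large $n$, it follows that at most $fN/2$ singular values of $Q$ lie below $f\nu/2$. With $\ell=\lceil fN\rceil$ this gives $q_-\ge f\nu/4$. The Cauchy–Schwarz inequality gives $q_+\le\nu/\sqrt f$. By Theorem 2, any $\ell$ members of a biorthonormal family have mean $\log\kappa_j$ at least

$$\frac{f^4\sqrt{\delta n}}{384J^2}-\log2 .$$

This proves (ii).

For the dichotomy, write $A=\sum_xa_x$ and $Q=\sum_xq_x$, where $q_x=\sum_y[a_x^\dagger,a_y]$ is traceless and has fixed range. Then $\tau(Q^2)=n\sum_y\tau(q_0q_y)$. Only overlapping terms contribute, so the last sum is a constant $\delta\ge0$ for all large $L$. Either $\delta=0$ and $Q=0$, or $\delta>0$. ∎

***Proof of Theorem 3.*** (i) Put $B=A-\mu$, $\sigma=\sigma_{\min}(B)$ and $d=\mathrm{dist}(\mu,\mathrm{spec}\,A)$, and assume $d>0$. Choose a unit vector with $B^\dagger B\psi=\sigma^2\psi$, and let $\phi(z)=e^{zB}\psi$. For $|z|\le1/J$,

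$$e^{zB}B^\dagger e^{-zB}=B^\dagger+\Delta(z),\qquad\Delta(z)=-z\int_0^1e^{sz\,\mathrm{ad}_A}Q\,ds .$$

Equations (8) and (3) give $\|\Delta(z)\|\le4J\log K$. Now $(B^\dagger+\Delta)B\phi=\sigma^2\phi$, so

$$\|B\phi\|^2\le\sigma^2\|\phi\|^2+\|\Delta\|\,\|B\phi\|\,\|\phi\| .$$

It follows that $\|B\phi\|\le\sigma'\|\phi\|$, where $\sigma'=\sigma+4J\log K$.

Let $m(r)$ be the average of $\|\phi(z)\|^2$ over $|z|=r$. Then

$$m(r)=\sum_{j\ge0}\frac{r^{2j}\|B^j\psi\|^2}{(j!)^2},\qquad\frac1r\,(rm')'=4\big\langle\|B\phi\|^2\big\rangle\le4\sigma'^2m$$

for $r\le1/J$. Integrating twice from $m(0)=1$ and iterating gives $m(r)\le I_0(2\sigma'r)$, where $I_0(2x)=\sum_jx^{2j}/(j!)^2$.

On the other hand, $\|B^{-j}\|\le Kd^{-j}$ implies $\|B^j\psi\|\ge d^j/K$. So $m(r)\ge I_0(2dr)/K^2$. At $r=1/J$ we obtain

$$I_0(2d/J)\le K^2I_0(2\sigma'/J).$$

The function $I_0(x)$ is the average of $e^{x\cos\theta}$ over $\theta$. Its logarithm is therefore convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Also $I_0(x)\ge e^{x/2}/3$ there. If $d>\sigma'$, these facts give

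$$\tfrac13e^{(d-\sigma')/J}\le I_0\big(2(d-\sigma')/J\big)\le K^2 .$$

In all cases $d\le\sigma+6J\log K+J\log3$, which proves (i).

(ii) Let $H=\mathrm{Re}\,A$, so that $[H,i\,\mathrm{Im}\,A]=Q/2$. The product $e^{-tH}e^{tA}$ evolves with the generator

$$e^{-t\,\mathrm{ad}_H}(i\,\mathrm{Im}\,A)=i\,\mathrm{Im}\,A-\frac12\int_0^te^{-s\,\mathrm{ad}_H}Q\,ds .$$

For $0\le t\le1/J$, Eq. (8) bounds its Hermitian part by $\frac23t\|Q\|$. As in Eq. (9), all singular values of $e^{-tH}e^{tA}$ then lie between $e^{-t^2\|Q\|/3}$ and $e^{t^2\|Q\|/3}$. Hence

$$\big|\log\sigma_j(e^{tA})-th_j\big|\le t^2\|Q\|/3.\tag{10}$$

This step does not require $A$ to be diagonalizable.

From $e^{tA}=Pe^{t\Lambda}P^{-1}$ we also have $|\log\sigma_j(e^{tA})-t\,\mathrm{Re}\,\lambda_j|\le\log K$. Take $t=1/J$ and use $\|Q\|\le3J^2\log K$. ∎

***Proof of Theorem 4.*** Put $a=\|A\|\ge h$. The rectangle $-2a\le\mathrm{Re}\,w\le h/2$, $|\mathrm{Im}\,w|\le2a$ encloses the spectrum. Let $\epsilon$ be the minimum of $\sigma_{\min}(A-w)$ on its right side. This side has length $4a$, and $\epsilon\le3a/2$. The other three sides have total length at most $9a$, and the resolvent has norm at most $1/a$ on them. Cauchy's formula gives

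$$\|e^{tA}\|\le\frac{e^{th/2}}{2\pi}\Big(\frac{4a}\epsilon+9\Big)\le\frac{3a}\epsilon\,e^{th/2}.$$

By Eq. (10) and the choice of $t$, we have $\|e^{tA}\|\ge e^{th-t^2\|Q\|/3}\ge e^{3th/4}$. Therefore $\epsilon\le3ae^{-th/4}$. ∎
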